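\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\arc}{\textsc{ARC-DuelLi}}
\newcommand{\X}{\mathcal X}
\newcommand{\score}{\widehat\Delta}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Regret Proof for Lipschitz Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Sharma, Jain, Aggarwal and Ghalme that their algorithm \arc\ has regret $\tilde O\big(T^{\frac{d_z+1}{d_z+2}}\big)$ on Lipschitz dueling bandits of zooming dimension $d_z$. We prove it in about a page, for the same algorithm and under the same assumptions, with Hoeffding's inequality as the only outside result. One comparison inequality, applied three times, controls every arm that is played. One count of the duels at each scale then bounds the regret of the whole run. The proof also shows that the number of rounds need not be tuned: a single setting attains the rate for every $d_z$, in $O(d\log T)$ space. This answers a question left open by those authors.
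\end{abstract}

\section{Introduction}

A learner who tunes a continuous parameter from human feedback is often told only which of two settings was preferred. \citet{sharma2026} model this as a \emph{Lipschitz dueling bandit}. An unknown Lipschitz utility is defined on $[0,1]^d$, and the probability that one arm beats another is a function of the difference of their utilities. Their algorithm, \arc, searches a tree of cubes to increasing depths, and in each round it plays every cube it visits against one reference arm. Their main result, Theorem~5.4, bounds its regret by $\tilde O(T^{(d_z+1)/(d_z+2)})$.

Two things make their proof long. First, it measures arms by preference gaps, which do not add. It therefore proves two relaxed triangle inequalities and chains them through two successive reference arms. Second, it adds up regret by rounds. Completed rounds, the extra duels that end each round, an interrupted round and the final cleanup are all bounded separately. A double sum must be evaluated, and the number of rounds must be tuned to $d_z$. This suggests a question:

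\medskip
\noindent\emph{Does the regret bound for \arc\ need either the triangle inequalities or the round-by-round accounting?}
\medskip

It needs neither. Every decision of the algorithm compares two scores obtained against the same opponent. The difference of two such scores bounds a difference of \emph{utilities}, whichever arm the opponent is, and utility differences do add. Three substitutions in this one inequality replace the triangle inequalities, the survival lemma and the shrinking-region lemma of \citet[Lemmas~3.3, 5.2 and~5.3]{sharma2026}.

We then give every duel a scale $r$, including the duels of the cleanup. A duel of scale $r$ costs $O(r)$, and a volume comparison shows that there are $\tilde O(r^{-d_z-2})$ such duels. The theorem follows in one line. The regret of an individual round is never computed, and it matters in only one sentence whether the algorithm runs out of time.

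The shorter proof also gives more. With $L=\log(T/\delta)$, the factor $L$ in the original proof becomes $L^{2/(d_z+2)}$. The bound holds for every number of rounds at least as large as the prescribed one. Hence the algorithm does not need to know $d_z$, which settles the first open problem of \citet{sharma2026}.

\section{Related Work}

\paragraph{Dueling Bandits.}
The model goes back to \citet{yue2009} and \citet{yue2012}. The former and \citet{kumagai2017} treat continuous action spaces under convexity assumptions. Holding the opponent, or its distribution, fixed for an epoch turns duels into scalar rewards; this is the idea of the Doubler reduction of \citet{ailon2014}. The setting, the algorithm and the regret rate studied here are due to \citet{sharma2026}, and theirs is the only earlier proof we know. Our concentration step is theirs, as is the reason why the optimal cube survives. We reprove both. Their lower bound is a separate result that we do not revisit.

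\paragraph{Lipschitz Bandits.}
The zooming dimension was introduced by \citet{kleinberg2008}; see also \citet{bubeck2011}. Our last step, which splits the regret at a scale chosen only in the analysis, is the standard one from that work. The usual plan for elimination algorithms is to keep the optimum, show that the survivors are good, and count them. \citet{feng2022} carry it out on dyadic cubes, and we follow it too. Their algorithm with halving edge lengths needs no knowledge of $d_z$ for scalar rewards. Repeated depth-first search in logarithmic space is due to \citet{zhu2025}. \citet{liau2018} earlier used repeated passes with a retained reference for finitely many arms, and \citet{lyu2026} study memory and batch constraints together. We invoke no result of these papers.

\section{Problem Setup and Regret Definition}

We use the model of \citet{sharma2026}. The action space is $\X=[0,1]^d$ with the $\ell_\infty$ norm. At each time $t\le T$ the learner picks $x_t,y_t\in\X$ and sees who wins. Given the past, $x_t$ wins with probability $\rho(f(x_t)-f(y_t))$.

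\begin{assumption}[Lipschitz reward]\label{ass:f}
For all $x,y\in\X$, $|f(x)-f(y)|\le\|x-y\|$.
\end{assumption}

\begin{assumption}[Bi-Lipschitz transfer]\label{ass:rho}
The map $\rho:[-1,1]\to[0,1]$ obeys $\rho(z)+\rho(-z)=1$, and for some $0<\lambda\le\Gamma$,
\[
\lambda(z_1-z_2)\le\rho(z_1)-\rho(z_2)\le\Gamma(z_1-z_2)\qquad\text{whenever } z_1\ge z_2 .
\]
\end{assumption}

\subsection{Regret and Zooming Dimension}

Fix a maximizer $x^\star$ of $f$. Write $\kappa=\Gamma/\lambda$ and $\Delta(x,y)=\rho(f(x)-f(y))-\frac12$. The regret and the near-optimal sets are
\[
R(T)=\sum_{t=1}^T\big(\Delta(x^\star,x_t)+\Delta(x^\star,y_t)\big),
\qquad
\mathcal S(\varepsilon)=\{x\in\X:\Delta(x^\star,x)\le\varepsilon\}.
\]
The instance has \emph{zooming dimension} $d_z\ge0$, with constant $C_z$, if for each $0<\varepsilon\le1$ at most $C_z\varepsilon^{-d_z}$ balls of radius $\varepsilon$ suffice to cover $\mathcal S(\varepsilon)$. Taking $\varepsilon=1$ shows that $C_z\ge1$. Throughout, $T\ge3$, $\delta\in(0,1)$, and $L=\log(T/\delta)>1$, with the natural logarithm.

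\section{The \arc\ Algorithm}

Algorithm~\ref{alg:arc} restates Algorithms~1 and~2 of \citet{sharma2026}, with the sample sizes rounded up to integers. Put
\[
r_h=2^{1-h},\qquad e_h=(1+\Gamma)r_h,\qquad n_h=\lceil16L\,r_h^{-2}\rceil\le17L\,r_h^{-2}.
\]
The cubes of \emph{depth} $h\ge1$ are the dyadic subcubes of $\X$ of side $r_h$. They form a tree with root $\X$, in which each cube has $2^d$ children. A \emph{block} $(C,Y)$ of depth $h$ consists of $n_h$ duels between independent uniform points of a depth-$h$ cube $C$ and one arm $Y$. Its \emph{score} is the fraction of these duels that $Y$ loses, minus $\frac12$.

\begin{algorithm}[ht]
\caption{\arc\ \citep{sharma2026}}\label{alg:arc}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, confidence $\delta$, constant $\Gamma$, number of rounds $B$
\STATE Draw the reference arm $X^0$ uniformly from $\X$.
\FOR{$m=1$ to $B$}
\STATE \textbf{Search.} Visit cubes depth first, starting at the root. At a cube $C$ of depth $h$, run the block $(C,X^{m-1})$ and let $\score$ be its score. If $h<m$ and $\tilde\Delta^{m-1}-\score\le2e_h$, then $C$ \emph{passes} and its children are visited.
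\STATE \textbf{Selection.} Let $C^m$ have the highest score among the depth-$m$ cubes of this search. Draw $X^m$ uniformly from the arms sampled in $C^m$.
\STATE \textbf{Benchmark.} Run the block $(C^m,X^m)$ and let $\tilde\Delta^m$ be its score.
\ENDFOR
\STATE \textbf{Cleanup.} Until time $T$, duel $X^M$ against itself, where $M$ is the number of completed rounds.
\end{algorithmic}
\end{algorithm}

A round is abandoned, and the cleanup follows, if some block does not fit in the remaining time or if the search reaches no cube of depth $m$. The original text abandons the round as soon as a block does not fit, while the original pseudocode first continues the search with the blocks that still do. Our proof applies verbatim to both versions.

\section{Regret Analysis for \arc}

Let $\mathcal E$ be the event that every block $(C,Y)$ of the run, with depth $h$ and score $\score$, satisfies
\[
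|\score-\Delta(x,Y)|\le e_h\qquad\text{for all }x\in C .
\]
Since $\sqrt{16L/n_h}\le r_h$, it contains the event of the same name in \citet{sharma2026}. The first lemma gives the only consequence of $\mathcal E$ that we use. Complete proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}[Comparison inequality]\label{lem:compare}
We have $\mathbb P(\mathcal E)\ge1-2\delta$. On $\mathcal E$, let $(C,Y)$ and $(C',Y)$ be blocks of depth at least $h$, with scores $\score$ and $\score'$. If $x\in C$, $x'\in C'$ and $f(x')\ge f(x)$, then
\begin{equation}\label{eq:key}
\lambda\big(f(x')-f(x)\big)\le\score'-\score+2e_h .
\end{equation}
\end{lemma}

\paragraph{Proof sketch.}
Apply Hoeffding's inequality to each block. The quantity $\Delta(x',Y)-\Delta(x,Y)$ lies between the two sides of \eqref{eq:key}.

\medskip
Next we give every duel a \emph{level}. A duel in a block of depth $h$ has level $h$. The cleanup counts as part of the last round begun, say round $m$, and its duels have level $m$. Thus all duels of round $m$ have level at most $m$. The second lemma bounds the cost of a duel in terms of its level.

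\begin{lemma}[Localization]\label{lem:local}
Let $K=12\kappa(1+\Gamma)$. On $\mathcal E$, the search of round $m$ reaches depth $m$ unless a block does not fit. Moreover, $\mathcal S(Kr_h)$ contains every visited cube of depth $h$ and both arms of every duel of level $h$.
\end{lemma}

\paragraph{Proof sketch.}
Use \eqref{eq:key} three times. The pair $(x^\star,X^{m-1})$ shows that cubes containing $x^\star$ pass. The pair $(x^\star,X^m)$ shows that the new reference arm is nearly optimal. The pair $(X^{m-1},x)$ shows that a point $x$ of a passing cube is nearly as good as the reference arm.

\medskip
The main theorem now follows by counting. When equality holds in the condition on $B$, it gives Theorem~5.4 of \citet{sharma2026}.

\begin{theorem}[Regret bound]\label{thm:main}
Let Assumptions~\ref{ass:f} and~\ref{ass:rho} hold, let the instance have zooming dimension $d_z$, and let $B\ge\big\lceil\frac{\log_2T}{d_z+2}\big\rceil+1$. On $\mathcal E$, and so with probability at least $1-2\delta$, \arc\ satisfies
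\[
R(T)\le6K\big(19\,C_z(2K)^dL^2\big)^{\frac1{d_z+2}}\;T^{\frac{d_z+1}{d_z+2}}
=\tilde O\Big(T^{\frac{d_z+1}{d_z+2}}\Big),
\]
whether or not it completes all $B$ rounds.
\end{theorem}

\paragraph{Proof sketch.}
Only $O(r_h^{-d_z})$ cubes of depth $h$ fit in $\mathcal S(Kr_h)$, and at most $L$ rounds fit in the horizon. So level $h$ has $O(L^2r_h^{-d_z-2})$ duels, each of cost $O(r_h)$. Use this count for the levels with $r_h>\varepsilon$, charge $O(\varepsilon T)$ for all others, and optimize $\varepsilon$.

\medskip
Since the theorem places no upper limit on $B$, one value serves all instances.

\begin{corollary}[Unknown zooming dimension]\label{cor:adapt}
With $B=\lceil\frac12\log_2T\rceil+1$ and $\delta=1/T$, \arc\ has $\mathbb E[R(T)]=\tilde O\big(T^{\frac{d_z+1}{d_z+2}}\big)$ on every instance of zooming dimension $d_z$, for every $d_z\ge0$. It uses $O(d\log T)$ bits of memory when, as in \citet{sharma2026}, a stored arm is counted as $O(d\log T)$ bits.
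\end{corollary}

\section{Discussion and Future Work}

The proof shows what each part of \arc\ is for. Elimination is safe however poor the reference arm is, and a good reference arm is needed only to make duels cheap and passing cubes few. The cap $B$ need not be tuned, because the horizon already limits the depth. The benchmark blocks can be dropped altogether. The proof uses their scores only through $|\tilde\Delta^{m}-\Delta(X^m,X^m)|\le e_m$, and this holds with $\tilde\Delta^m=0$.

Two questions remain. The algorithm still needs an upper bound on $\Gamma$. Also, our bound has $L^{2/(d_z+2)}$ where the scalar bound of \citet{feng2022} has $(\log T)^{1/(d_z+2)}$. The extra logarithm comes from revisiting cubes in every round, and we do not know whether it can be removed in logarithmic space when $d_z$ is unknown.

\begin{thebibliography}{99}

\bibitem[Ailon et~al.(2014)]{ailon2014}
N.~Ailon, Z.~Karnin, and T.~Joachims.
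Reducing dueling bandits to cardinal bandits.
In \emph{ICML}, 2014. arXiv:1405.3396.

\bibitem[Bubeck et~al.(2011)]{bubeck2011}
S.~Bubeck, R.~Munos, G.~Stoltz, and C.~Szepesv\'ari.
$\mathcal X$-armed bandits.
\emph{Journal of Machine Learning Research}, 12, 2011. arXiv:1001.4475.

\bibitem[Feng et~al.(2022)]{feng2022}
Y.~Feng, Z.~Huang, and T.~Wang.
Lipschitz bandits with batched feedback.
In \emph{NeurIPS}, 2022. arXiv:2110.09722.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Kleinberg et~al.(2008)]{kleinberg2008}
R.~Kleinberg, A.~Slivkins, and E.~Upfal.
Multi-armed bandits in metric spaces.
In \emph{STOC}, 2008. arXiv:0809.4882.

\bibitem[Kumagai(2017)]{kumagai2017}
W.~Kumagai.
Regret analysis for continuous dueling bandit.
In \emph{NeurIPS}, 2017.

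\bibitem[Liau et~al.(2018)]{liau2018}
D.~Liau, E.~Price, Z.~Song, and G.~Yang.
Stochastic multi-armed bandits in constant space.
In \emph{AISTATS}, 2018.

\bibitem[Lyu and Huang(2026)]{lyu2026}
Z.~Lyu and Z.~Huang.
Memory--batch tradeoffs in Lipschitz bandits.
arXiv:2608.07922, 2026.

\bibitem[Sharma et~al.(2026)]{sharma2026}
M.~Sharma, S.~Jain, V.~Aggarwal, and G.~Ghalme.
Lipschitz dueling bandits over continuous action spaces.
arXiv:2604.00523, 2026.

\bibitem[Yue and Joachims(2009)]{yue2009}
Y.~Yue and T.~Joachims.
Interactively optimizing information retrieval systems as a dueling bandits problem.
In \emph{ICML}, 2009.

\bibitem[Yue et~al.(2012)]{yue2012}
Y.~Yue, J.~Broder, R.~Kleinberg, and T.~Joachims.
The $K$-armed dueling bandits problem.
\emph{Journal of Computer and System Sciences}, 78(5), 2012.

\bibitem[Zhu and Huang(2025)]{zhu2025}
X.~Zhu and Z.~Huang.
Lipschitz bandits in optimal space.
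In \emph{ICLR}, 2025.

\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$L,\ \kappa,\ K$ & $\log(T/\delta)$, \ $\Gamma/\lambda$, \ $12\kappa(1+\Gamma)$\\
$r_h,\ e_h,\ n_h$ & Side $2^{1-h}$, score error $(1+\Gamma)r_h$ and block length $\lceil16Lr_h^{-2}\rceil$ at depth $h$\\
$C^m,\ X^m$ & Cube selected in round $m$, and the reference arm drawn from it\\
$\tilde\Delta^m$ & Score of the benchmark block $(C^m,X^m)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Complete Proofs for the Regret Upper Bound}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:compare}}

The inequality of \citet{hoeffding1963} states that the average of $n$ independent $[0,1]$-valued variables is farther than $r$ from its mean with probability at most $2\exp(-2nr^2)$.

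Condition on the history before a block $(C,Y)$ of depth $h$. Its outcomes are then i.i.d., and the mean of its score is the average of $\Delta(\cdot,Y)$ over $C$. This function is $\Gamma$-Lipschitz, so the mean is within $\Gamma r_h$ of $\Delta(x,Y)$ for every $x\in C$. The score is within $r_h$ of its mean except with probability at most $2\exp(-2n_hr_h^2)\le2\delta/T$. There are at most $T$ blocks, so $\mathbb P(\mathcal E)\ge1-2\delta$. Finally, by Assumption~\ref{ass:rho} and then by $\mathcal E$,
\[
\lambda\big(f(x')-f(x)\big)\le\Delta(x',Y)-\Delta(x,Y)\le\score'-\score+2e_h. \tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:local}}

Let $g(x)=\lambda(f(x^\star)-f(x))$. Since $\Delta(x^\star,x)\le\kappa g(x)$, it suffices to prove $g\le12e_h$ at the points in question. We have $g\le\lambda\le e_1$ on all of $\X$, which settles the root.

A test in round $m$ at depth $h<m$ compares the score $\score$ of a block $(C,X^{m-1})$ with the score $\tilde\Delta^{m-1}$ of the block $(C^{m-1},X^{m-1})$. These blocks share their opponent and have depth at least $h$, so \eqref{eq:key} applies to them in either order. Note that $X^{m-1}\in C^{m-1}$.

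\begin{enumerate}
\item[(a)] Suppose $x^\star\in C$. Taking $(x',x)=(x^\star,X^{m-1})$ gives $0\le\score-\tilde\Delta^{m-1}+2e_h$, so $C$ passes. Hence, if all its blocks fit, the search of round $m$ reaches a depth-$m$ cube containing $x^\star$.

\item[(b)] In a completed round $m$, that cube scores no higher than $C^m$. Applying \eqref{eq:key} to their two search blocks with $(x',x)=(x^\star,X^m)$ gives $g(X^m)\le2e_m$. This bound also holds for $m=0$, since $g\le e_1$.

\item[(c)] Suppose $C$ passes and $x\in C$. Either $f(x)>f(X^{m-1})$, or we may take $x'=X^{m-1}$. In both cases $g(x)-g(X^{m-1})\le4e_h$. By (b), $g(x)\le2e_{m-1}+4e_h\le6e_h=12e_{h+1}$.
\end{enumerate}

Every visited cube other than the root is a child of a passing cube, so (c) proves the claim for cubes. An arm of a level-$h$ duel in round $m\ge h$ either lies in a visited cube of depth $h$, or is one of $X^{m-1}$ and $X^m$. In the latter case (b) gives $g\le2e_{m-1}\le4e_h$. \hfill$\square$

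\subsection{Proof of Theorem~\ref{thm:main}}

Let $p=d_z+2$ and $D=C_z(2K)^d\ge24$. We bound the number $T_h$ of duels of level $h$.

Put $\eta=\min\{1,Kr_h\}$, so that $r_h\le\eta\le Kr_h$. By Lemma~\ref{lem:local} and $\mathcal S(1)=\X$, the visited cubes of depth $h$ lie in $\mathcal S(\eta)$. This set has volume at most $C_z\eta^{-d_z}(2\eta)^d\le Dr_h^{d-d_z}$, so there are at most $Dr_h^{-d_z}$ such cubes. Each is searched at most once per round. At most $L$ rounds begin, because round $m\ge2$ begins only if $T\ge n_{m-1}\ge4^m$.

Apart from search blocks, level $h$ contains at most one benchmark block and possibly the cleanup. A cleanup of level $h$ has at most $17Lr_h^{-p}$ duels: either $h=B$ and its length is at most $T\le r_B^{-p}$, or, by Lemma~\ref{lem:local}, some block did not fit and its length is less than $n_h$. Since $n_h\le17Lr_h^{-2}$, we obtain
\[
T_h\le(LD+2)\cdot17L\,r_h^{-p}\le A\,r_h^{-p},\qquad\text{where }A=19DL^2 .
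\]

By Lemma~\ref{lem:local}, a duel of level $h$ costs at most $2Kr_h$. Also $\sum_hT_h=T$, and $r_h^{1-p}$ at least doubles when $h$ increases by one. So for every $\varepsilon>0$,
\[
\frac{R(T)}{2K}\le\sum_hT_hr_h\le\varepsilon T+A\sum_{h:\,r_h>\varepsilon}r_h^{1-p}\le\varepsilon T+2A\varepsilon^{1-p}.
\]
The choice $\varepsilon=(A/T)^{1/p}$ gives $R(T)\le6KA^{1/p}\,T^{1-1/p}$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:adapt}}

This $B$ satisfies the condition of Theorem~\ref{thm:main} for every $d_z\ge0$. Since $R(T)\le T$ always, the complement of $\mathcal E$ adds at most $2\delta T=2$ to the expected regret.

The algorithm needs to hold only the current cube, the best cube so far, one sampled arm from each, the reference arm, and a constant number of counters bounded by $T$. Scores are kept as win counts. The address of a cube takes $O(dB)$ bits. Together with the outcome of the test, it determines the next cube in depth-first order, so no stack is needed. The total is $O(d\log T)$ bits. \hfill$\square$

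\end{document}
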